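\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ball}[1]{\mathbb{B}_{#1}(0)}
\newcommand{\tO}{\widetilde O}
\newcommand{\Settle}{\mathsf{Settle}}
\newcommand{\Cut}{\mathsf{Cut}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\range}{range}
\setlist[enumerate]{label=\textnormal{(\alph*)},leftmargin=2.4em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
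\numberwithin{equation}{section}

\title{Dimension-free near-linear convergence of gradient methods\\under growth of any order and convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis and Drusvyatskiy~\cite{DD} proved that, near the minimizer of a smooth convex function with fourth-order growth, adaptive gradient descent attains accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps, whatever the dimension $d$. We remove the restriction on the order. Under growth of any even order $p$, a Polyak-type method that aggregates gradients needs $O(\log^{p/2}(1/\varepsilon))$ evaluations, again independently of $d$. With one more derivative, a randomized refinement converges linearly: it needs $O(\log(1/\varepsilon)+\log^{p/2}d)$ evaluations. For gradient descent itself, the limit is order six. A stepsize rule that reads no function values works for $p\le6$, while for $p\ge8$ no stepsizes that keep the distance to the minimizer nonincreasing admit a dimension-free polylogarithmic bound.
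\end{abstract}

\section{Introduction}

Two recent papers show that gradient descent can be fast near a degenerate minimizer. Davis, Drusvyatskiy, and Jiang~\cite{DDJ} proved that under fourth-order growth, a mixture of short steps and long Polyak steps attains accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations. For convex functions with a unique minimizer, Davis and Drusvyatskiy~\cite[Theorem 2.2]{DD} obtained this bound, free of the dimension, from a simpler switching rule. Both arguments depend on there being just two scales: the function is quadratic in the directions that the Hessian sees and is a single power in all the others.

In this paper we keep convexity and allow growth of any finite order $p$. New behavior appears already for
\[
f(v,u,y)=v^2+u^4+(v+u+y)^6 .
\]
On the null space of the Hessian, this function grows at two different rates. A long gradient step in $y$ is safe only near the curve on which $f$ is minimal in $(v,u)$. That curve has $u\approx-(3/2)^{1/3}y^{5/3}$, so it is not even twice differentiable.

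We prove that a dimension-free polylogarithmic bound nevertheless holds for every $p$, with exponent $p/2$. We then remove all but one of the logarithms, at an additive cost that is polylogarithmic in the dimension. For $p\le6$, the exponent $p/2$ is achieved by gradient descent, without knowledge of the optimal value. For $p\ge8$ our methods combine several gradients, and a lower bound explains why: gradient descent must then either take polynomially many steps or travel far from the minimizer.

Convexity, which shortens the proof in~\cite{DD}, supplies the structure here. It forces an orthogonal splitting of $\R^d$ into blocks on which $f$ grows with the exact orders $2,4,\dots,p$. The algorithms do not know the blocks and deal with one order at a time. A single gradient yields a halfspace that contains the minimizer and lies at distance $\Omega(f^{1/2})$ from the query point. Logarithmically many such halfspaces can be combined into one at distance $\Omega(f^{1/4})$, logarithmically many of those into one at distance $\Omega(f^{1/6})$, and so on. At order $p$, projecting onto the halfspace contracts the distance to the minimizer. The linear rate comes from Newton steps on higher directional derivatives, taken along a number of test directions that does not grow with $d$.

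\paragraph{Related work.}
The closest results are those of~\cite{DD,DDJ}. The analysis in~\cite{DDJ} also covers other exponents when $f$ behaves like one power along its ravine, which fails in the example above. For convex functions with Lipschitz gradient and growth of order $p>2$, the known dimension-free bounds are polynomial in $1/\varepsilon$; see~\cite{JTZ} and its references. Cutting-plane methods converge linearly but pay a factor of $d$~\cite{Nesterov}. Tensor methods converge superlinearly under local uniform convexity~\cite{WLHC}, using whole derivative tensors.

Several of our tools are borrowed. The splitting into blocks is due to Schulz~\cite{Schulz}, and doubling estimates for convex functions of finite type go back to~\cite{BNW}. We reprove what we need, in order to have finite smoothness and dimension-free constants. Recursive interleaving of scales appears in Kelner et al.~\cite{Kelner}, for sums of noninteracting strongly convex functions; our blocks interact and are degenerate. The steps in Algorithm~\ref{alg:gd} are the rescaled gradient steps of~\cite{WMW}. Algorithm~\ref{alg:cut} combines Polyak's step~\cite{Polyak} with the two-halfspace aggregation of Haugazeau~\cite{Haugazeau} and of restricted-memory level methods~\cite{BTN}. The distance to a level set of an affine minorant serves as a certificate in~\cite{JTZ}, and aggregation gives near-linear rates for two-scale nonsmooth problems in~\cite{DJ}. Differentiating a singular equation to restore Newton's method is known as deflation~\cite{LVZ}. The lower bound uses Nesterov's tridiagonal chain~\cite{Nesterov}.

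\section{Setup, algorithms, and main theorem}

Fix an even integer $p=2s\ge4$. For the analysis, we normalize the minimizer and the optimal value to be zero.

\begin{assumption}[Growth of order $p$]\label{ass:main}
The function $f:\R^d\to\R$ is convex and $C^p$ on a neighborhood of a closed ball $\ball{\rho_0}$, with $f(0)=0$. For all $x$ in this ball:
\begin{enumerate}[label=\textnormal{(A\arabic*)},leftmargin=3em]
\item\label{A1} $f(x)\ge m_0\norm{x}^p$, where $m_0>0$;
\item\label{A2} $\norm{\nabla^kf(x)}\le M$ in operator norm for $1\le k\le p$.
\end{enumerate}
\end{assumption}

Write $T_k:=\nabla^kf(0)$ and $H:=T_2$. In an expression such as $T_k[w^i]$, the vector $w$ fills $i$ slots. A tensor with one or two empty slots is regarded as a vector or a symmetric matrix. The sets
\[
V_j:=\Bigl\{w:\limsup_{t\to0}f(tw)/t^{2j}<\infty\Bigr\},\qquad \R^d=V_1\supseteq V_2\supseteq\dots\supseteq V_{s+1}=\{0\},
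\]
are subspaces (Lemma~\ref{lem:flag}). Put $E_j:=V_j\cap V_{j+1}^\perp$, and let $\Pi_j$ and $P_j$ be the orthogonal projections onto $V_j$ and $E_j$. The same lemma provides $\mu>0$ with
\begin{equation}\label{eq:mu}
q_j(x):=\tfrac{1}{(2j)!}T_{2j}[(\Pi_jx)^{2j}]\ \ge\ \mu\norm{P_jx}^{2j}\qquad(x\in\R^d,\ 1\le j\le s).
\end{equation}
When $p=4$, one may take for $\mu$ the smaller of $m_0$ and half the least positive eigenvalue of $H$. The constants in~\cite{DD} depend on these two quantities as well.

A \emph{constant} is a positive number depending only on $(p,m_0,M,\mu,\rho_0)$, and hence not on $d$. The letters $c,C$ and the symbols $O,\Omega,\Theta$ refer to such constants. A vector is \emph{small} if its norm is below a suitable constant. All algorithms use exact arithmetic and stop if they meet a zero gradient.

The first algorithm is gradient descent. Its step of order $j$ is
\[
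S_j(x):=x-\eta\,\norm{\nabla f(x)}^{-\frac{2j-2}{2j-1}}\,\nabla f(x).
\]
It repeats the steps of one order for as long as they keep halving the gradient.

\begin{algorithm}[ht]
\caption{Nested gradient descent}\label{alg:gd}
\begin{algorithmic}[1]
\Require initial point $x=x_0$, stepsize parameter $\eta$, block length $N$
\State repeat forever: $x\gets S_s(\Settle_{s-1}(x))$
\Statex \textbf{Subroutine} $\Settle_j(x)$, where $\Settle_0(x):=x$
\State $x\gets\Settle_{j-1}(x)$
\Repeat
\State $\gamma\gets\norm{\nabla f(x)}$
\State do $N$ times: $x\gets\Settle_{j-1}(S_j(x))$ \Comment{one block}
\Until{$\norm{\nabla f(x)}>\gamma/2$}
\State \Return $x$
\end{algorithmic}
\end{algorithm}

The second algorithm works with \emph{minorants}, meaning affine functions $\ell$ with $\ell\le f$ on $\ball{\rho_0}$. For a level $\lambda\ge0$, set
\[
\dep(x;\ell,\lambda):=\dist(x,\{\ell\le\lambda\}).
\]
Given thresholds $\tau_1,\dots,\tau_s$, a minorant $\ell$ and a point $z$ form a \emph{$j$-certificate at $x$} if
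\begin{equation}\label{eq:cert}
\dep\bigl(x;\ell,2^{-j}f(z)\bigr)\ \ge\ \tau_j\bigl(\norm{x-z}+f(z)^{1/(2j)}\bigr).
\end{equation}
If $j=2$, $z=x$, and $\ell$ is the linearization of $f$ at $x$, this is the test on $f/\norm{\nabla f}^{4/3}$ from~\cite{DD}.

The \emph{merge} of $\ell$ and $\ell'$ at $(b,\lambda)$ is a convex combination $\ell''$ with
\[
\dep(b;\ell'',\lambda)=\dist\bigl(b,\{\ell\le\lambda\}\cap\{\ell'\le\lambda\}\bigr).
\]
Its weights are the normalized Lagrange multipliers of this two-constraint projection problem.

\begin{algorithm}[ht]
\caption{Nested Polyak method}\label{alg:cut}
\begin{algorithmic}[1]
\Require initial point $x=x_0$, thresholds $\tau_1,\dots,\tau_s$
\State repeat forever: $(\ell,z)\gets\Cut_s(x)$, then $x\gets x-\ell(x)\nabla\ell/\norm{\nabla\ell}^2$
\Statex \textbf{Subroutine} $\Cut_j(x)$, where $\Cut_1(x):=\bigl(f(x)+\ip{\nabla f(x)}{\cdot-x},\ x\bigr)$
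\State $(\ell,z)\gets\Cut_{j-1}(x)$;\quad $\lambda\gets2^{1-j}f(z)$;\quad $\ell^\sharp\gets\ell$;\quad $b\gets x$ \Comment{$b$ is the anchor}
\While{$(\ell^\sharp,z)$ is not a $j$-certificate at $x$}
\State $y\gets$ projection of $b$ onto $\{\ell\le\lambda\}$;\quad $\delta\gets\norm{y-b}$
\State $(\ell',z')\gets\Cut_{j-1}(y)$
\State $z\gets$ whichever of $z,z'$ has the smaller value of $f$
\State $\lambda\gets2^{1-j}f(z)$;\quad $\delta'\gets\dep(y;\ell',\lambda)$
\If{$\delta'\ge\tau_j\delta$}
\State $\ell\gets$ merge of $\ell$ and $\ell'$ at $(b,\lambda)$
\Else
\State $(b,\ell)\gets(y,\ell')$ \Comment{reset}
\EndIf
\State $\ell^\sharp\gets$ whichever of $\ell^\sharp,\ell$ has the larger $\dep(x;\cdot,\lambda/2)$
\EndWhile
\State \Return $(\ell^\sharp,z)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Local convergence]\label{thm:main}
Under Assumption~\ref{ass:main}, there are constants $\rho\le1/2$, $\eta$, $N$, $\tau_1,\dots,\tau_s$ such that the following hold whenever $0<\varepsilon\le\norm{x_0}\le\rho$.
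\begin{enumerate}
\item\label{main:gd} If $p\in\{4,6\}$, the iterates of Algorithm~\ref{alg:gd} have nonincreasing norm and enter $\ball\varepsilon$ within
\begin{equation}\label{eq:count}
O\Bigl(\log^{p/2-1}\frac1\varepsilon\ \log\frac{2\norm{x_0}}{\varepsilon}\Bigr)
\end{equation}
gradient evaluations.
\item\label{main:cut} For every $p$, Algorithm~\ref{alg:cut} queries only points of $\ball{\norm{x_0}}$. The number of function and gradient evaluations until it queries a point of $\ball\varepsilon$ is bounded by \eqref{eq:count}.
\item\label{main:lin} For every $p$, suppose also that $f$ is $C^{p+1}$ and that \ref{A2} holds for $k=p+1$. Given $\omega\in(0,1/2]$, the randomized method of Section~\ref{sec:lin} returns a point of $\ball\varepsilon$ with probability at least $1-\omega$, using
\[
O\Bigl(\log\frac1\varepsilon+\log^{p/2}\frac d\omega\Bigr)
\]
function and gradient evaluations.
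\end{enumerate}
\end{theorem}

Part~\ref{main:gd} cannot be extended to $p\ge8$ by any choice of stepsizes; see Theorem~\ref{thm:lower}.

\begin{remark}[Optimal value and scope]
Algorithm~\ref{alg:gd} does not use the optimal value. For $p=4$, it therefore saves the additional logarithm that~\cite[Remark 2.3]{DD} pays when that value is unknown. Parts~\ref{main:cut} and~\ref{main:lin} do use it. By the {\L}ojasiewicz inequality, they apply, for some $p$, to every real-analytic convex function with an isolated minimizer. As in~\cite{DD}, the parameters must be tuned to the problem constants. Our constants deteriorate quickly with $p$, and we do not claim that the exponent $p/2$ is optimal.
\end{remark}

\section{Local estimates}

The first two lemmas describe the blocks and are used throughout. The third is needed only for part~\ref{main:gd} of the theorem, and the fourth only for part~\ref{main:lin}. The case $j=1$ of Lemma~\ref{lem:flag}\ref{flag:c}, with its proof, is~\cite[Lemma 3.1(b)]{DD}.

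\begin{lemma}[Vanishing derivatives]\label{lem:flag}
Let $1\le j\le s$, let $a_1,a_2,\ldots\in V_j$, and let $w,w'\in V_{j+1}$.
\begin{enumerate}
\item\label{flag:a} $V_j$ is a subspace, and $T_k[a_1,\dots,a_k]=0$ for $k<2j$.
\item\label{flag:b} The form $q_j$ is convex, satisfies $q_j=q_j\circ P_j$, and is positive on $E_j\setminus\{0\}$. In particular, \eqref{eq:mu} holds for some $\mu>0$, and $T_{2j}[a_1,\dots,a_{2j-1},w]=0$.
\item\label{flag:c} If $j<s$, then $T_{2j+1}[a_1,\dots,a_{2j-1},w,w']=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{flag:a}. The set $V_j$ is closed under scaling. It is closed under sums because $0\le f(ta+ta')\le\frac12f(2ta)+\frac12f(2ta')$. For $a\in V_j$, Taylor's theorem gives $T_k[a^k]=0$ when $k<2j$. Now polarize.

\ref{flag:b}. On $V_j$ we have $q_j(a)=\lim_{t\to0}f(ta)/t^{2j}$. So $q_j$ is convex, nonnegative, and zero on $V_{j+1}$. Conversely, let $a\in V_j$ and $q_j(a)=0$. If $j=s$, then $a=0$ by \ref{A1}. If $j<s$, the coefficient of $t^{2j+1}$ in the nonnegative function $f(ta)$ must vanish, so $a\in V_{j+1}$. Finally,
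\[
q_j(a+w)\le(1-t)\,q_j\bigl(a/(1-t)\bigr)+t\,q_j(w/t)\longrightarrow q_j(a)\qquad(t\downarrow0).
\]
Applying this also to $a+w$ and $-w$ gives $q_j(a+w)=q_j(a)$. Differentiating along $w$ and polarizing gives the identity for $T_{2j}$.

\ref{flag:c}. For $a\in V_j$, the function $t\mapsto\nabla^2f(ta)[w,w]$ is nonnegative. Its Taylor coefficients up to degree $2j-2$ vanish by \ref{flag:a} and \ref{flag:b}. The next has odd degree, so $T_{2j+1}[a^{2j-1},w,w]=0$. Polarize in $a$ and in $w$.
\end{proof}

\begin{lemma}[Growth by blocks]\label{lem:growth}
There is a constant $\Gamma\ge1$ such that, for small $x$ and $1\le j\le s$:
\begin{enumerate}
\item\label{gr:a} $f(x)=\Theta\bigl(\sum_{i=1}^s\norm{P_ix}^{2i}\bigr)$.
\item\label{gr:b} $\norm{x-\Pi_{j+1}x}\le\Gamma f(x)^{1/(2j)}$.
\item\label{gr:c} $f(x+w)\le\Gamma f(x)$ for all $w\in V_j$ with $\norm w\le f(x)^{1/(2j)}$.
\item\label{gr:d} $\nabla^kf(x)[w^k]=O\bigl(f(x)^{1-k/(2j)}\bigr)$ for unit $w\in V_j$ and $1\le k<2j$.
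\end{enumerate}
\end{lemma}

\begin{proof}
We start in one variable. Suppose $\phi\in C^p[-2,2]$ satisfies $|\phi|\le A$ on $[0,1]$ and $|\phi^{(p)}|\le A$ on $[-2,2]$. Its Taylor polynomial of degree $p-1$ at zero is bounded by $2A$ on $[0,1]$. All norms on such polynomials are equivalent, so
\begin{equation}\label{eq:1d}
\max_{k\le p}|\phi^{(k)}(0)|+\max_{[-2,2]}|\phi|\le CA .
\end{equation}
For $\phi(t)=f(tx)$ we may take $A=Cf(x)$, by convexity and because $M\norm x^p\le Mf(x)/m_0$. Thus $f(\pm2x)\le Cf(x)$. Using convexity once more, we obtain for small $x,x'$ and $k\le p$
\begin{equation}\label{eq:doubling}
|T_k[x^k]|\le Cf(x),\qquad f(x\pm x')\le C\bigl(f(x)+f(x')\bigr).
\end{equation}
Lemma~\ref{lem:flag}\ref{flag:a} gives $f(w)\le M\norm w^{2j}$ for small $w\in V_j$. Together with \eqref{eq:doubling}, this proves \ref{gr:c} and the upper bound in \ref{gr:a}.

For the lower bound, suppose $f(\Pi_jx)\le Cf(x)$, as is trivially true for $j=1$. Then \eqref{eq:mu} and \eqref{eq:doubling} give
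\[
\mu\norm{P_jx}^{2j}\le q_j(\Pi_jx)\le Cf(x),\qquad
f(\Pi_{j+1}x)\le C\bigl(f(\Pi_jx)+f(P_jx)\bigr)\le Cf(x).
\]
Induction on $j$ completes \ref{gr:a}. Part~\ref{gr:b} follows because $f(x)\le1$.

For \ref{gr:d}, apply \eqref{eq:1d} to $\phi(t)=f(x+trw)$ with $r=f(x)^{1/(2j)}$. The choice $A=Cf(x)$ is allowed by \ref{gr:c} and by $r^p\le f(x)$.
\end{proof}

Call $x$ \emph{settled} if $\norm{P_1\nabla f(x)}\le\norm{\Pi_2\nabla f(x)}$.

\begin{lemma}[Gradient estimates at order six]\label{lem:six}
Let $p=6$ and let $x$ be small and settled. Write $(v,u,y):=(P_1x,P_2x,P_3x)$, $h:=\norm y^{5/3}$, and $\sigma:=\norm u+h$. Then:
\begin{enumerate}
\item\label{six:a} $P_2\nabla f(x)=\nabla q_2(u)+O\bigl(h^3+\norm x^{1/3}\sigma^3\bigr)$.
\item\label{six:b} $\norm{\nabla f(x)}=\Theta(\sigma^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{six:a}. Take unit vectors $e\in E_2$ and $w\in E_3$. For $k=1,2,3$, Lemma~\ref{lem:growth}\ref{gr:d} shows that the $C^{6-k}$ function $t\mapsto\nabla^kf(tw)[e^k]$ is $O(|t|^{6-3k/2})$. Its Taylor coefficients of degree below $6-3k/2$ therefore vanish. For $k=2$ the function is nonnegative, so the cubic coefficient vanishes too. Hence
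\[
\nabla f(y)[e]=O(\norm y^5),\qquad\nabla^2f(y)[e^2]=O(\norm y^4),\qquad\nabla^3f(y)[e^3]=O(\norm y^2).
\]
Put $z:=u+y$, and note that $\norm z^2\le\norm x^{1/3}\sigma$. Polarizing in $e$ and expanding around $y$, we get
\begin{equation}\label{eq:P2z}
\begin{aligned}
P_2\nabla f(z)-\nabla q_2(u)&=O\bigl(\norm y^5+\norm y^4\norm u+\norm y^2\norm u^2+\norm x\norm u^3\bigr)\\
&=O\bigl(h^3+\norm x^{1/3}\sigma^3\bigr).
\end{aligned}
\end{equation}

It remains to account for $v$. For any $a\in\R^d$, Lemma~\ref{lem:flag} yields
\[
0\le\nabla^2f(tw+t^2a)[w,w]=t^3\,T_4[a,w^3]+o(t^3)\qquad(t\to0).
\]
Thus the vector $T_4[w^3]$ is zero, as are $T_2[w]$ and $T_3[w^2]$. It follows that $\nabla f(y)=O(\norm y^4)$. Lemma~\ref{lem:flag} with $j=1$ also gives
\begin{equation}\label{eq:hess}
\norm{\Pi_2\nabla^2f(x')}=O\bigl(\norm{P_1x'}+\norm{\Pi_2x'}^2\bigr)\quad\text{for small }x'.
\end{equation}
Consequently $\nabla f(z)=O(\norm y^4+\norm z^2\norm u)=O(\sigma^2)$, and
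\[
\nabla f(x)=Hv+O(\sigma^2+\norm x\norm v).
\]
Here $Hv\in E_1$ and $\norm{Hv}\ge2\mu\norm v$. Since $x$ is settled and small, we conclude that $v=O(\sigma^2)$. Now \eqref{eq:hess} gives $\Pi_2(\nabla f(x)-\nabla f(z))=O(\norm x^{1/3}\sigma^3)$. Combine this with \eqref{eq:P2z}.

\ref{six:b}. Part~\ref{six:a} gives $P_2\nabla f(x)=O(\sigma^3)$. By Lemma~\ref{lem:growth}\ref{gr:a},\ref{gr:d},
\[
P_3\nabla f(x)=O\bigl((\sigma^4+\norm y^6)^{5/6}\bigr)=O(\sigma^3).
\]
As $x$ is settled, the upper bound follows. Conversely, convexity gives $\norm{\nabla f(x)}\ge f(x)/\norm x\ge m_0h^3$. Also, by \ref{six:a} and Euler's identity,
\[
4\mu\norm u^3\le\norm{\nabla q_2(u)}\le\norm{\nabla f(x)}+Ch^3+C\norm x^{1/3}\sigma^3 .
\]
These two inequalities imply $\sigma^3=O(\norm{\nabla f(x)})$ for small $x$.
\end{proof}

\begin{lemma}[Few test directions]\label{lem:test}
There is a constant $n_0$ with the following property. Let $2\le j\le s$, let $a_1,\dots,a_{n_0}$ have norm at most one, and put
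\[
G_n:=\E\,\nabla^2q_j(\pm a_1\pm\dots\pm a_n),\qquad G_0:=0,
\]
with independent uniform signs. Then the conditions
\begin{equation}\label{eq:new}
\norm{P_ja_n}\ge\tfrac12,\qquad\ip{G_{n-1}a_n}{a_n}\le5
\end{equation}
cannot both hold for every $n\le n_0$.
\end{lemma}

\begin{proof}
Suppose they do, and let $X_n:=\sum_{i\le n}\pm P_ja_i$. In the expansion of $\E\norm{X_n}^{2k}$, a term survives only if each index occurs an even number of times. Hence $\E\norm{X_n}^{2k}\le Cn^k$ for $k\le s$. Expand $q_j$ around $X_{n-1}$. The odd terms have mean zero, so
\[
\E q_j(X_n)-\E q_j(X_{n-1})\le\tfrac12\ip{G_{n-1}a_n}{a_n}+C\sum_{k=2}^j\E\norm{X_{n-1}}^{2j-2k}\le Cn^{j-2}.
\]
Summing over $n$ and applying Jensen's inequality gives
\[
\mu(n_0/4)^j\le\mu\bigl(\E\norm{X_{n_0}}^2\bigr)^j\le\E q_j(X_{n_0})\le Cn_0^{j-1},
\]
with $C$ independent of $n_0$. This fails when $n_0$ is a large constant.
\end{proof}

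\section{Proof of the main theorem}

\subsection{Gradient descent up to order six}

We choose $\eta$ small, then $N$ large, then $\rho$ small. In Steps~0--3, the constants $c,C$ do not depend on these three choices. We write $o(1)$ for a quantity bounded by $\rho^{1/3}$ times a constant that may also depend on $\eta$ and $N$.

\smallskip
\noindent\emph{Step 0: when a step is safe.}
Suppose that, for some constant $C_\star\ge1$,
\begin{equation}\label{eq:safe}
\norm{\nabla f(x)}\le C_\star f(x)^{1-1/(2j)}.
\end{equation}
Let $\alpha$ be the stepsize used by $S_j$ at $x$. If $\eta\le C_\star^{-2}$, then $\alpha\norm{\nabla f(x)}^2\le f(x)\le\ip{\nabla f(x)}{x}$. Therefore
\begin{equation}\label{eq:fejer}
\norm{S_j(x)}^2\le\norm x^2-\alpha f(x)\le\norm x^2-\eta C_\star^{-1}f(x)^{1/j}.
\end{equation}
For $j=s$, this is a contraction by a constant factor, because $f(x)^{1/s}\ge m_0^{1/s}\norm x^2$.

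By Lemma~\ref{lem:growth}\ref{gr:d}, condition \eqref{eq:safe} holds with $j=1$ at all small points and with $j=2$ at small settled points. We will show that it holds at each application of $S_j$, so that the iterates stay in $\ball\rho$.

\smallskip
\noindent\emph{Step 1: the output of $\Settle_1$ is settled.}
This step is a form of the projected-gradient contraction in~\cite{DD}. Successive gradients in a call satisfy $g_{k+1}=(I-\eta H_k)g_k$, where $H_k$ is an average of Hessians. We have $0\preceq H_k\preceq MI$ and $\norm{H_k-H}\le M\rho$. For $\eta\le1/M$, the norms $\norm{g_k}$ do not increase. A block that starts with gradient norm $\gamma$ thus ends with a gradient $g$ satisfying
\[
\norm{P_1g}\le\bigl((1-2\mu\eta)^N+N\rho\bigr)\gamma\le\gamma/4.
\]
On exit $\norm g>\gamma/2$, so the output is settled. Every earlier block halves the gradient, and hence
\begin{equation}\label{eq:decay}
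\norm{g_k}\le2^{1-k/N}\norm{g_0}.
\end{equation}
When $p=4$, we may now pass to Step~4. In Steps~2 and~3, let $p=6$.

\smallskip
\noindent\emph{Step 2: the effect of one step of order two.}
Let $x$ be settled, and put $x':=S_2(x)$ and $x^+:=\Settle_1(x')$. We use the notation of Lemma~\ref{lem:six}, with primes and plus signs for the new points. That lemma gives $\norm{x'-x}\le C\sigma$, and so $\norm{\nabla f(x')}\le C\sigma$.

By \eqref{eq:decay}, the gradients in the call obey $\norm{g_k}\le C2^{-k/N}\sigma$, and its iterates lie within $CN\sigma$ of $x$. Since $\norm{\Pi_2\nabla^2f}\le M\rho$ on $\ball\rho$, we also have $\norm{\Pi_2g_k}\le C\sigma^3+CN\rho\sigma\le CN\rho\sigma$. The geometric mean of the two bounds is summable:
\begin{equation}\label{eq:drift}
\norm{\Pi_2(x^+-x')}\le C\sqrt{N\rho}\ \sigma\sum_{k\ge0}2^{-k/(2N)}=o(1)\,\sigma.
\end{equation}

The stepsize at $x$ is $\alpha=\Theta(\eta\sigma^{-2})$. We have $\ip{\nabla q_2(u)}u\ge4\mu\norm u^4$ and $\norm{\nabla q_2(u)}\le M\norm u^3$. For small $\eta$, it follows that $\norm{u-\alpha\nabla q_2(u)}\le\norm u-2\mu\alpha\norm u^3$. Lemma~\ref{lem:six}\ref{six:a}, together with $\norm u^3\ge\sigma^3/4-h^3$ and $h^3\le h\sigma^2$, then gives
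\[
\norm{u'}\le\norm u-c\eta\sigma+C\eta h+o(1)\,\sigma.
\]
Moreover, $|h^+-h|\le\frac53\rho^{2/3}\norm{y^+-y}$. Combining these bounds with \eqref{eq:drift}, we find for small $\rho$ that
\begin{equation}\label{eq:rec}
\sigma^+\le(1-c_1\eta)\sigma+C_1\eta h,\qquad|h^+-h|\le o(1)\,\sigma,
\end{equation}
where $c_1$ and $C_1$ do not depend on $\eta,N,\rho$.

\smallskip
\noindent\emph{Step 3: the output of $\Settle_2$ satisfies \eqref{eq:safe} with $j=3$.}
Index by $0,\dots,N$ the starting point of the last block and the $N$ outputs of $\Settle_1$ in that block. All these points are settled. By \eqref{eq:rec}, $\sigma_i\le2^N\sigma_0$, and hence $h_i\le h_N+o(1)\sigma_0$. Iterating \eqref{eq:rec} gives
\[
\sigma_N\le\bigl((1-c_1\eta)^N+o(1)\bigr)\sigma_0+(C_1/c_1)\,h_N.
\]
The exit test and Lemma~\ref{lem:six}\ref{six:b} give $\sigma_0\le C\sigma_N$. For large $N$ and small $\rho$, we deduce $\sigma_N\le2(C_1/c_1)h_N$. The output $x$ therefore satisfies
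\[
\norm{\nabla f(x)}\le Ch_N^3\le C\norm x^5\le Cf(x)^{5/6}.
\]
The last constant does not depend on $\eta$, so the requirement $\eta\le C_\star^{-2}$ can be met.

\smallskip
\noindent\emph{Step 4: complexity.}
Outside $\ball\varepsilon$, the iterates satisfy $m_0\varepsilon^{p-1}\le\norm{\nabla f}\le M$. Until that ball is reached, each call of $\Settle_j$ thus runs $O(\log(1/\varepsilon))$ blocks. An outer iteration therefore costs $O(\log^{s-1}(1/\varepsilon))$ gradients. By \eqref{eq:fejer}, $O(\log(2\norm{x_0}/\varepsilon))$ outer iterations suffice. This proves part~\ref{main:gd}. \qed

\subsection{Growth of any order}

Only convexity, \ref{A1}, and Lemma~\ref{lem:growth}\ref{gr:b},\ref{gr:c} are used here. Take $\rho$ so small that the lemma applies and $f\le1$ on $\ball\rho$. Set
\[
\tau_1:=\frac1{2\Gamma},\qquad\tau_j:=2^{-j-7}\Bigl(\frac{\tau_{j-1}}{\Gamma}\Bigr)^2 .
\]

\smallskip
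\noindent\emph{Step 0: certificates give contraction.}
Each affine function formed by the algorithm is a convex combination of linearizations, and so is a minorant. Every halfspace $\{\ell\le\lambda\}$ with $\lambda\ge0$ thus contains the origin, and projecting onto it cannot increase the norm. Hence all queries lie in $\ball{\norm{x_0}}$.

Convexity and Lemma~\ref{lem:growth}\ref{gr:c} give $\norm{\nabla f(x)}\le\Gamma f(x)^{1/2}$, so $\Cut_1$ returns a $1$-certificate. For $j\ge2$, the output of $\Cut_j$ is a $j$-certificate by construction. If $(\ell,z)$ is a $j$-certificate at $x$, then Lemma~\ref{lem:growth}\ref{gr:b} shows
\begin{equation}\label{eq:deep}
\norm{x-\Pi_{j+1}x}\le\norm{x-z}+\Gamma f(z)^{1/(2j)}\le\frac{\Gamma}{\tau_j}\dep(x;\ell,\lambda)
\quad\text{for }0\le\lambda\le2^{-j}f(z).
\end{equation}
Take $j=s$ and $\lambda=0$. The outer update $x^+$ is the projection of $x$ onto $\{\ell\le0\}$, so
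\begin{equation}\label{eq:outer}
\norm{x^+}^2\le\norm x^2-\dep(x;\ell,0)^2\le(1-\tau_s^2/\Gamma^2)\norm x^2.
\end{equation}

\smallskip
\noindent\emph{Step 1: one pass through the loop.}
Fix a call $\Cut_j(x)$ with $j\ge2$. Put $P:=I-\Pi_j$ and $\kappa:=\Gamma/\tau_{j-1}\ge\Gamma$, so that $\tau_j=2^{-j-7}\kappa^{-2}$. By \eqref{eq:deep}, each inner call satisfies
\begin{equation}\label{eq:inner}
\max\bigl\{\norm{Py},\ \norm{y-z'},\ f(z')^{1/(2j-2)}\bigr\}\le\kappa\delta'.
\end{equation}
This includes the call before the loop, if we read $y=x$ and take $\delta'$ to be the first value of $\delta$.

Let $\delta^+:=\dep(b;\ell,\lambda)$, evaluated at the end of a pass; this is the next value of $\delta$. After a reset, $\delta^+=\delta'$. Consider a merge. The level never increases, so any $w$ in the two merged halfspaces lies in the halfspace onto which $b$ was projected. Therefore $\norm{w-b}^2\ge\delta^2+\norm{w-y}^2$, which gives
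\begin{equation}\label{eq:merge}
(\delta^+)^2\ge\delta^2+(\delta')^2\ge(1+\tau_j^2)\,\delta^2.
\end{equation}
In both cases $\delta^+\ge\delta'>0$.

\smallskip
\noindent\emph{Step 2: until the loop ends, $\nabla\ell$ stays away from $V_j$.}

\smallskip
\noindent\emph{Claim.} At the start of every pass,
\begin{equation}\label{eq:claim}
\norm{b-x}\le6\bigl(\norm{Px}-\norm{Pb}\bigr)\qquad\text{and}\qquad\norm{P\nabla\ell}\ge\tfrac12\norm{\nabla\ell}.
\end{equation}
If the pass ends in a reset, then, with $b$ the old anchor,
\begin{equation}\label{eq:reset}
\delta\le3\norm{Pb}\qquad\text{and}\qquad\norm{Py}\le\tfrac12\norm{Pb}.
\end{equation}

\noindent\emph{Proof of Claim.}
The first inequality in \eqref{eq:claim} holds at the first pass. Assume it for all passes up to the current one. Put $r:=f(z)^{1/(2j)}$ and $D:=\dep(x;\ell^\sharp,\lambda/2)$. The quantity $D$ never decreases, and at the start of each pass it is at least $\dep(x;\ell,\lambda/2)$. In particular, \eqref{eq:inner} for the initial call gives $\norm{Px}\le\kappa D$.

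All anchors so far are therefore within $6\kappa D$ of $x$. Since depth is $1$-Lipschitz in the point, all values of $\delta$ so far are at most $7\kappa D$. The same bound then holds for all earlier values of $\delta'$. Hence every $y$ so far, including the current one, is within $13\kappa D$ of $x$, and \eqref{eq:inner} gives $\norm{z-x}\le20\kappa^2D$. The test \eqref{eq:cert} has just failed, so $D<\tau_j(20\kappa^2D+r)$. Thus
\[
D\le2\tau_jr,\qquad\norm{y-z}\le33\kappa^2D\le r/4.
\]

Suppose that $\norm{P\nabla\ell}<\frac12\norm{\nabla\ell}$. Then some unit vector $w\in V_j$ has $\ip{\nabla\ell}w\ge\frac12\norm{\nabla\ell}$. Since $\ell(y)=\lambda\ge0$, Lemma~\ref{lem:growth}\ref{gr:c} yields
\[
\Gamma f(z)\ge\ell(z+rw)\ge\ell(y)+\norm{\nabla\ell}\bigl(r/2-\norm{y-z}\bigr)\ge\tfrac14r\norm{\nabla\ell}.
\]
Consequently
\[
\frac{2^{-j-2}\,r}{\Gamma}\le\frac{\lambda/2}{\norm{\nabla\ell}}=\dep(y;\ell,\lambda/2)\le D+\norm{y-x}\le28\kappa\tau_jr,
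\]
which contradicts the choice of $\tau_j$. This proves the second inequality in \eqref{eq:claim}.

As $y-b$ is parallel to $\nabla\ell$, we now know that $\norm{P(y-b)}\ge\delta/2$. In a reset, \eqref{eq:inner} gives $\norm{Py}\le\kappa\tau_j\delta\le\delta/6$. These two bounds imply \eqref{eq:reset}. In turn, \eqref{eq:reset} gives $\norm{y-b}\le6(\norm{Pb}-\norm{Py})$, so the first inequality in \eqref{eq:claim} holds for the new anchor. A merge leaves the anchor unchanged. The induction is complete. \qed

\smallskip
\noindent\emph{Step 3: complexity.}
Suppose that no point of $\ball\varepsilon$ has been queried yet. Then \eqref{eq:inner} and \ref{A1} give $c\varepsilon^s\le\delta\le\norm b\le1$ in every pass.

Group the passes into phases, each ending at a reset. By \eqref{eq:inner}, a phase begins with $\delta\ge\norm{Pb}/\kappa$. By \eqref{eq:merge} and \eqref{eq:reset}, a completed phase therefore has $O(1)$ passes. Each reset at least halves $\norm{Pb}$ and requires $\norm{Pb}\ge c\varepsilon^s/3$, so there are $O(\log(1/\varepsilon))$ resets. By \eqref{eq:merge}, at most $O(\log(1/\varepsilon))$ passes follow the last reset.

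Thus $\Cut_j$ calls $\Cut_{j-1}$ only $O(\log(1/\varepsilon))$ times, and $\Cut_s$ costs $O(\log^{s-1}(1/\varepsilon))$ evaluations. Together with \eqref{eq:outer}, this proves part~\ref{main:cut}. \qed

\subsection{The linear rate}\label{sec:lin}

The method runs Algorithm~\ref{alg:cut} briefly and selects test directions (Step~1). It then repeats a refinement that raises the error to the power $3/2$ (Step~2). We write $\tO(\nu)$ for $O(\nu\log^C(1/\nu))$.

Higher derivatives are always replaced by finite differences. For $k\le p$, a $(k-1)$-fold difference quotient of $\nabla f$ along the directions $w_i/\norm{w_i}$, with spacing $\nu$, gives the vector $\nabla^kf(x)[w_1,\dots,w_{k-1}]$ with error $O(\nu)\prod_i\norm{w_i}$. It costs $2^{k-1}=O(1)$ gradients, whatever the value of $\nu$.

\smallskip
\noindent\emph{Step 0: solving linear equations on $V_j$.}
Call a symmetric matrix $B$ \emph{$j$-adapted} if
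\[
\norm B\le C,\qquad P_jBP_j\succeq cP_j,\qquad\Pi_{j+1}B\,\Pi_j=0.
\]
A \emph{$\nu$-product} with $B$ returns $Bw$ with error at most $\nu\norm w$.

\smallskip
\noindent\emph{Claim.} Let $B_i$ be $i$-adapted for each $i<j$. Let either $B=I$ and $W=\{0\}$, or $B$ be $j$-adapted and $W=V_{j+1}$. There is a linear map $L_B$ of norm $O(1)$ such that
\begin{equation}\label{eq:solve}
L_Bg\in w+W\qquad\text{whenever }w\in V_j\text{ and }\Pi_jg=\Pi_jBw.
\end{equation}
In particular, $L_I=\Pi_j$. For small $\nu$, one can compute $L_Bg$ for any $g$ with error $\tO(\nu)\norm g$, using $O(\log(1/\nu))$ $\nu$-products with $B_1,\dots,B_{j-1},B$.

\smallskip
\noindent\emph{Proof of Claim.}
Let $J$ denote extraction of the first $d$ coordinates of a vector. Say that a symmetric matrix $K$ \emph{encodes} a subspace $V$ if $K$ and its pseudoinverse $K^\dagger$ have norm $O(1)$, $J(\ker K)=V$, and each $w\in V$ has a lift $z\in\ker K$ with $Jz=w$ and $\norm z=O(\norm w)$. The $d\times d$ zero matrix encodes $V_1$.

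Suppose that $K$ encodes $V_j$. We show that $W$ is encoded by
\[
\widehat K:=\begin{pmatrix}J^\top BJ&K\\K&0\end{pmatrix}.
\]
Because lifts are bounded, every $a\in\R^d$ satisfies
\begin{equation}\label{eq:lift}
\dist(J^\top a,\range K)=\max\{\ip a{Jz}:z\in\ker K,\ \norm z\le1\}=\Theta(\norm{\Pi_ja}).
\end{equation}
Hence, for a given $z$,
\begin{equation}\label{eq:kkt}
\widehat K(z,\zeta)=(J^\top g,0)\text{ for some }\zeta\quad\Longleftrightarrow\quad z\in\ker K\text{ and }\Pi_j(BJz-g)=0,
\end{equation}
and one may then take $\zeta=K^\dagger J^\top(g-BJz)$. In both cases of the claim, $\norm{\Pi_jBw}=\Theta(\dist(w,W))$ for $w\in V_j$. Setting $g=0$ in \eqref{eq:kkt} thus shows that $J(\ker\widehat K)=W$, with bounded lifts.

To bound $\widehat K^\dagger$, let $e:=\norm{\widehat K(z,\zeta)}$. First move $z$ by $O(e)$ into $\ker K$. By \eqref{eq:lift}, we then have $\norm{\Pi_jBJz}=O(e)$. Subtracting a lift of norm $O(e)$ achieves $Jz\in W$. The remaining residual $J^\top BJz+K\zeta$ has norm $O(e)$ and lies in $\range K$, so a change of $O(e)$ in $\zeta$ removes it. The original point was therefore within $O(e)$ of $\ker\widehat K$, as required.

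By induction, $B_1,\dots,B_{j-1}$ give an encoding $K$ of $V_j$. Define $L_Bg:=J\widehat K^\dagger\hat g$, where $\hat g:=(J^\top g,0)$. Property \eqref{eq:solve} follows from \eqref{eq:kkt}.

To compute $L_Bg$, run the Landweber iteration $Z\gets Z-\gamma\widehat K(\widehat KZ-\hat g)$ from $Z=0$, with a small constant $\gamma$. After $O(\log(1/\nu))$ exact iterations, $Z$ is within $\nu\norm g$ of $\widehat K^\dagger\hat g$. The exact update is nonexpansive and keeps $\norm Z=O(\norm g)$. An inexact update uses $O(1)$ products and adds an error $O(\nu)(\norm Z+\norm g)$. By induction on the iterations, the total error is $O(\nu\log(1/\nu))\norm g$. \qed

\smallskip
\noindent\emph{Step 1: selecting test directions.}
Call a list $\mathcal A_j$ of $O(1)$ vectors of norm $O(1)$ \emph{good} if the matrix
\[
\bar B_j:=\sum_{a\in\mathcal A_j}T_{2j}[(\Pi_ja)^{2j-2}]
\]
is $j$-adapted. By Lemma~\ref{lem:flag}\ref{flag:b}, it suffices that $\sum_{a\in\mathcal A_j}\nabla^2q_j(a)\succeq cP_j$. For $j=1$, a list of one unit vector is good, since $\bar B_1=H$.

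Set $t:=\lceil C_2\log(d/\omega)\rceil$ and $\nu:=e^{-C_3t}$, where first $C_2$ and then $C_3$ is a large constant. Run Algorithm~\ref{alg:cut} until it queries a point $x$ with $f(x)\le m_0\nu^p$. Then $\norm x\le\nu$. Since $f\le M\norm\cdot^2$, part~\ref{main:cut} bounds the cost by $O(t^s)$.

Suppose that good lists $\mathcal A_1,\dots,\mathcal A_{j-1}$ are known, where $j\ge2$. Derivatives at $x$ differ from those at the origin by $O(\nu)$. For $i=1,\dots,j-1$ in turn, use Step~0 to compute and store $\Pi_ia$ for $a\in\mathcal A_i$. This provides $\tO(\nu)$-products with $\bar B_i$ at $O(1)$ gradients each. Step~0 then applies $\Pi_j$. We can therefore evaluate $\nabla q_j$, and products with $\nabla^2q_j$, on bounded arguments with error $\tO(\nu)$ at cost $O(t)$.

We now choose $a_1,\dots,a_{n_0}$ successively by a power iteration, in the notation of Lemma~\ref{lem:test}. Since $\norm{G_n}\le C$, there is a constant $\gamma\le1/4$ with $\gamma\norm{G_n}\le1$ for all $n\le n_0$. In round $n$, put $G:=G_{n-1}$ and $F:=(I-\gamma G)^t$. Draw $g$ uniformly from the unit sphere and compute
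\begin{equation}\label{eq:power}
F\,\nabla q_j(Fg).
\end{equation}
Let $a_n$ be the normalization of the computed vector, or zero if that vector is zero. The cost is $O(t^2)$. Since $I-\gamma G$ is nonexpansive and $\nabla q_j$ is Lipschitz on bounded sets, the error in \eqref{eq:power} is $\tO(\nu)$.

We show that \emph{if $G\not\succeq P_j$, then \eqref{eq:new} holds with conditional probability at least $1-\omega/(sn_0)$}. Note that $G=P_jGP_j\succeq0$. Let $Q_k$ project onto the span of the eigenvectors of $G$ in $E_j$ with eigenvalue at most $k$. For $k\in\{1,2\}$ and $v\in E_j$ with $Q_kv\ne0$, diagonalization gives
\begin{equation}\label{eq:filter}
\norm{Fv}\ge2^{-t}\norm{Q_kv},\qquad
\frac{\norm{Fv-Q_{k+1}Fv}}{\norm{Fv}}\le e^{-\gamma t}\frac{\norm v}{\norm{Q_kv}}.
\end{equation}
By assumption $Q_1\ne0$. For a fixed unit vector $e$, we have the standard bound $\Pr(|\ip ge|<\theta)\le\theta\sqrt d$. So, with the stated probability, $\norm{Q_1g}\ge\theta:=\omega/(sn_0\sqrt d)$. By the choice of $C_2$, the ratio $e^{-\gamma t}/\theta$ is below any prescribed constant.

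On this event, put $w:=FP_jg$ and $v:=\nabla q_j(Fg)=\nabla q_j(w)\in E_j$. By \eqref{eq:filter} with $k=1$,
\[
\norm w\ge2^{-t}\theta,\qquad\norm{w-Q_2w}\le(e^{-\gamma t}/\theta)\norm w.
\]
Moreover, $\ip vw=2j\,q_j(w)\ge c\norm w^{2j}$ and $\norm v\le C\norm w^{2j-1}$. It follows that $\norm{Q_2v}\ge c\norm w^{2j-1}\ge c\norm v$. Now use \eqref{eq:filter} with $k=2$. It shows that $\norm{Fv}\ge e^{-Ct}$ and that the unit vector $a:=Fv/\norm{Fv}\in E_j$ has $\ip{Ga}a\le4$. For large $C_3$, the computed vector $a_n$ is so close to $a$ that \eqref{eq:new} holds.

By Lemma~\ref{lem:test}, with probability at least $1-\omega/s$ some $n<n_0$ has $G_n\succeq P_j$. Let $\mathcal A_j$ list all signed sums $\pm a_1\pm\dots\pm a_n$ with $n\le n_0$. The Hessians of $q_j$ are positive semidefinite, so this list is then good. Altogether, we obtain good lists $\mathcal A_1,\dots,\mathcal A_s$ with probability at least $1-\omega$, at cost $O(t^s)$. They remain fixed from now on.

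\smallskip
\noindent\emph{Step 2: one refinement.}
Let $x$ be given, together with a known bound $\norm x\le r\le\nu$. We update $x$ once for each $j=1,\dots,s$, using difference spacing $r^2$. The following properties hold before update $j$:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\norm x=O(r)$ and $\norm{x-\Pi_jx}=\tO(r^2)$;
\item for each $i<j$, we can form $\tO(r^2)$-products with some $i$-adapted matrix $B_i$, at $O(1)$ gradients each.
\end{enumerate}
For $j=1$ they are trivial. Assume them for $j$. By (ii) and Step~0, we can apply $\Pi_j$ with error $\tO(r^2)$. Compute $\tilde a=\Pi_ja+\tO(r^2)$ for each $a\in\mathcal A_j$, and define
\[
\Phi(x):=\sum_{a\in\mathcal A_j}\nabla^{2j-1}f(x)[\tilde a^{2j-2}],\qquad
\nabla\Phi(x)=\sum_{a\in\mathcal A_j}\nabla^{2j}f(x)[\tilde a^{2j-2}].
\]
Lemma~\ref{lem:flag}\ref{flag:a} gives $\Pi_jT_{2j-1}[(\Pi_ja)^{2j-2}]=0$. By Taylor's theorem and (i), the computed value $g$ of $\Pi_j\Phi(x)$ therefore satisfies
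\[
g=\Pi_j\bar B_j\Pi_jx+\tO(r^2),\qquad\norm g=O(r).
\]
Products with $\nabla\Phi(x)$ are $O(r)$-products with $\bar B_j$. Step~0 thus computes $L_{\bar B_j}g$ with error $\tO(r)\norm g=\tO(r^2)$. Subtract the result from $x$, and call the new point $x^+$. By \eqref{eq:solve} with $w=\Pi_jx$, we have $\dist(x^+,V_{j+1})=\tO(r^2)$. Also $\norm{x^+}=O(r)$. This is (i) for $j+1$.

If $j<s$, another Taylor expansion gives $\nabla\Phi(x^+)=B_j+\tO(r^2)$, where
\[
B_j:=\bar B_j+\sum_{a\in\mathcal A_j}T_{2j+1}[(\Pi_ja)^{2j-2},\Pi_{j+1}x^+].
\]
Lemma~\ref{lem:flag}\ref{flag:c} shows that $\Pi_{j+1}B_j\Pi_j=0$. Since also $B_j-\bar B_j=O(r)$, the matrix $B_j$ is $j$-adapted. Storing $x^+$ and the vectors $\tilde a$ therefore gives (ii) for $j+1$.

After update $s$, we have $\norm x=\tO(r^2)$, because $V_{s+1}=\{0\}$. This is at most $r^{3/2}$ when $C_3$ is large. The refinement invokes Step~0 a constant number of times, so it costs $O(\log(1/r))$ gradients.

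\smallskip
\noindent\emph{Step 3: complexity.}
Apply Step~2 with $r=\nu^{(3/2)^k}$ for $k=0,1,\dots$, as long as $r>\varepsilon$. The costs grow geometrically and sum to $O(\log(1/\varepsilon))$. Adding the cost $O(t^s)$ of Step~1 proves part~\ref{main:lin}. \qed

\section{A lower bound at order eight}

We finish by showing that aggregation in Theorem~\ref{thm:main}\ref{main:cut} cannot be replaced by a better stepsize rule. The stepsizes below may have either sign and may be chosen with full knowledge of $f$.

\begin{theorem}[Limit of gradient descent]\label{thm:lower}
Let $p$ be a multiple of $8$. There are $c,m_0,M>0$, depending only on $p$, with the following property. Let $0<r\le R\le1$ and
\[
K:=\bigl\lfloor c\,(R\,r^{p/4-2})^{-1/5}\bigr\rfloor\ge1.
\]
Then there are a convex polynomial $f$ on $\R^{K+2}$, satisfying Assumption~\ref{ass:main} and \eqref{eq:mu} with $\rho_0=\mu=1$, and a point $x_0$ of norm $r$, such that every sequence $x_{k+1}=x_k-\eta_k\nabla f(x_k)$ contained in $\ball R$ has $\norm{x_k}\ge r/2$ for all $k\le K$.
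\end{theorem}

Take $p=8$, $R=r$, and $\varepsilon=r/3$. Any gradient descent with nonincreasing distance then needs $\Omega(\varepsilon^{-1/5})$ steps, whereas Algorithm~\ref{alg:cut} stays in the same ball and needs $O(\log^3(1/\varepsilon))$. The lower bound remains polynomial if $R=r^\gamma$ for a fixed $\gamma\in(0,1]$. The same example satisfies Assumption~\ref{ass:main} for every larger even $p$. With $p=16$, the bound is polynomial even for $R=1$.

\begin{proof}
Put $n:=p/4$, which is even, and $\theta:=K^{-7/2}/8$. Let $A$ be the symmetric tridiagonal matrix on $\R^{K+1}$ with $\ip{A\xi}\xi=\sum_{i=1}^K(\xi_i-\xi_{i+1})^2$. Then $\norm A\le4$ and $A\mathbf 1=0$. For $(y,\xi)\in\R\times\R^{K+1}$, define $f(y,\xi):=\phi(y^n,\xi)$, where
\[
\phi(\beta,\xi):=\bigl(\beta^2+\ip{A\xi}\xi\bigr)^2+\norm\xi^4+\psi(\beta,\theta\xi_1),\qquad
\psi(\beta,t):=2(\beta^2+t^2)^2-\beta^3t.
\]
The Hessian of $2(\beta^2+t^2)^2$ is at least $8(\beta^2+t^2)I$, and that of $\beta^3t$ has norm at most $6(\beta^2+t^2)$. So $\psi$ is convex. It is also nonnegative, and nondecreasing in $\beta\ge0$. The same then holds for $\phi$, and hence $f$ is convex.

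We have $f\ge y^p+\norm\xi^4$. The only nonzero blocks are $E_2$, the $\xi$-space, and $E_s$, the $y$-axis. Thus \eqref{eq:mu} holds with $\mu=1$, and \ref{A1} and \ref{A2} hold on the unit ball with $m_0$ and $M$ depending only on $p$.

Start from $x_0=(r,0)$. With $\beta=y^n$ and $t=\theta\xi_1$,
\[
\nabla_\xi f=4\bigl(\beta^2+\ip{A\xi}\xi\bigr)A\xi+4\norm\xi^2\xi+\theta\bigl(8t(\beta^2+t^2)-\beta^3\bigr)e_1.
\]
After $k$ steps, $\xi$ is therefore supported on its first $k$ coordinates. For $k\le K$ we have $\xi_{K+1}=0$, and Cauchy--Schwarz gives $\norm\xi^2\le K^2\ip{A\xi}\xi$. We claim that every such point with $\beta>0$ satisfies
\begin{equation}\label{eq:stuck}
\norm{\nabla_\xi f}=\Omega\bigl(K^{-4}(\beta+\norm\xi)^3\bigr).
\end{equation}

\paragraph{Case 1: $\norm\xi\ge\theta K^2\beta$.}
Here \eqref{eq:stuck} follows from
\[
\ip{\nabla_\xi f}\xi\ge4K^{-2}\beta^2\norm\xi^2+4\norm\xi^4-\theta\beta^3\norm\xi\ge\bigl(3\theta\beta^3+4\norm\xi^3\bigr)\norm\xi.
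\]

\paragraph{Case 2: $\norm\xi<\theta K^2\beta$.}
Now $\norm\xi\le\beta$ and $|t|\le\beta/64$. Pairing the gradient with $\mathbf 1$ removes the term containing $A\xi$:
\[
-\ip{\nabla_\xi f}{\mathbf 1}\ge\theta\beta^3-4\sqrt K\norm\xi^3-8\theta|t|(\beta^2+t^2)\ge\theta\beta^3/2.
\]
Since $\norm{\mathbf 1}=\sqrt{K+1}$, this again gives \eqref{eq:stuck}.

\medskip
On the other hand, $|\partial_yf|\le C|y|^{n-1}(\beta+\norm\xi)^3$. A gradient step uses the same stepsize for both variables, and it moves $\xi$ by at most $2R$. As long as $k\le K$ and $|y_k-r|\le r/2$, estimate \eqref{eq:stuck} therefore gives
\[
|y_{k+1}-y_k|\le CK^4r^{n-1}R\le\frac r{2K},
\]
provided $c$ is small. By induction, $y_k\ge r/2$ for all $k\le K$.
\end{proof}

\end{document}
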